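# Log-concave PCA: Bayes-optimal estimation in polynomial time under convex prior information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of the information in a convex prior can be used efficiently to estimate a rank-one signal $x$ from $Y=\lambda xx^\top+W$, where $W$ is Gaussian noise. When the direction of $x$ is uniformly random in an arbitrary convex cone, all of it can: a polynomial-time algorithm asymptotically attains the Bayes-optimal accuracy at every signal strength. For an arbitrary log-concave prior, the algorithm at strength $\lambda$ matches every estimator, however slow, at strength $\lambda/\sqrt2$. If no single direction carries a constant amount of variance, it is asymptotically optimal as soon as the optimal squared correlation exceeds $2/3$. We assume no independence, symmetry or isotropy. Thus the unbounded statistical–computational gaps believed to occur in sparse PCA cannot occur under log-concavity. The proofs rest on a dimension-free inequality for the Gaussian channel, derived from moment maps, and on a message passing iteration that needs no Onsager correction.

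## 1 Introduction

The spiked Wigner model of principal component analysis (PCA) asks for an estimate of a hidden vector $x\in\mathbb R^n$ from
$$Y=\lambda xx^\top+W.$$
Here $W$ is drawn from the Gaussian orthogonal ensemble (GOE): it is symmetric, with independent entries $W_{ij}\sim\mathcal N(0,1+\mathbf 1\{i=j\})$ for $i\le j$.

The *direct spectral algorithm* returns the top eigenvector of $Y$ and ignores whatever is known about $x$. Ma and Kunisky [MK25] improved on it for sparse, positively biased signals by using nonlinear Laplacians. They placed their work in the program of [DMR14], where $x$ is known to lie in a convex cone, and proposed general cones as a direction for future work. Behind this program lies a basic question: *how much of the value of convex prior information can an efficient algorithm extract?* We study it for the following class of models.

**Definition 1.1 (Log-Concave PCA).** Let $\pi=\pi_n$ be a log-concave probability measure on $\mathbb R^n$ with $\mathbb E_\pi\|x\|^2=1$. Let $\lambda=\lambda_n\to\infty$ with $\lambda\le n^{O(1)}$. Draw $x\sim\pi$ independently of $W$ and observe $Y$. We call $\pi$ *diffuse* if $\|\mathrm{Cov}(\pi)\|\to0$.

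The *overlap* of a unit-vector estimator $\hat v(Y)$ is $\mathbb E\langle\hat v,x\rangle^2$. We write $\mathrm{Opt}(\lambda)$ for the supremum of the overlap over all estimators, with no limit on running time.

**Example 1.2 (Cone prior).** Let $C$ be any convex cone with non-empty interior, and let $\pi$ be $\mathcal N(0,I/n)$ conditioned on $C$. The direction of $x$ is uniform in $C$. Its length is independent of the direction and concentrates at $1$. This prior expresses directional information and nothing else.

### 1.1 Summary of contributions

Our main result, Theorem 1.5, compares a polynomial-time algorithm with the best possible estimator. For all cone priors there is no gap between them. For all log-concave priors the gap is at most a factor $\sqrt2$ in signal strength. For diffuse priors it closes once the optimal overlap exceeds $2/3$.

The underlying reason is Theorem 1.6: for a log-concave prior, the denoising curve that governs the problem is concave up to a factor of $2$.

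The sparse priors of [MK25] are not log-concave, and our results do not apply to them. Our results instead show that a failure of log-concavity is necessary for the large gaps conjectured in such models.

### 1.2 The algorithm

**Definition 1.3 (Tilt oracle).** For $\mu\ge0$ and $z\in\mathbb R^n$, let $\pi_{\mu,z}(dx)\propto e^{-\|z-\mu x\|^2/2}\,\pi(dx)$. The *tilt oracle* returns the mean $m_\mu(z)$ and the second moment matrix of $\pi_{\mu,z}$.

Our running times count arithmetic operations and oracle calls. The oracle can itself be implemented efficiently, because $\pi_{\mu,z}$ is log-concave. A log-concave density given by function evaluations can be sampled to total variation error $\epsilon$ in time polynomial in $n$, $1/\epsilon$ and the logarithms of the usual conditioning parameters [LV07]. For a cone, a membership test and a ball inside $C$ suffice. We need the oracle's answers only to inverse-polynomial accuracy (Remark 3.4).

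In contrast, the posterior of $x$ given $Y$ contains the factor $\exp(\lambda x^\top Yx/2)$ with $Y$ indefinite, so it is generally not log-concave.

The algorithm uses three operations.

**Splitting.** Apply an orthogonal matrix with first column $(w_j)$ to the tuple formed by $Y$ and some fresh GOE matrices. This gives *copies* $Y_j=\lambda_jxx^\top+W_j$, with $\lambda_j=w_j\lambda$ and independent GOE noise $W_j$.

**Selection.** To *select* from a list of unit vectors, return the maximizer of $v^\top Y_jv$, where $Y_j$ is a copy that was not used to produce the list.

**Memoryless products.** The $t$-th call $\mathcal M(v)$, on a unit vector $v$, extends an orthonormal list $u_1,\dots,u_{t-1}$ by a vector $u_t$ so that $v\in\mathrm{span}(u_1,\dots,u_t)$. Let $P_t$ be the projection onto this span. The call computes
$$y_t=(I-P_t)Y_0u_t+\frac{\lambda_0}{\lambda_1}P_tY_1u_t,\qquad \mathcal M(v)=\sum_{j\le t}\langle u_j,v\rangle y_j .$$

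**Definition 1.4 (Basic algorithm).** Fix constants $\theta\in(0,1/10]$ and $K\ge3$, and set
$$\delta=\frac{\theta}{12K},\quad \zeta=\Big\lceil\frac{128}{\theta\delta^4}\Big\rceil^{-1},\quad T_1=\Big\lceil\frac{\log\lambda}{\log(1+\theta/2)}\Big\rceil,\quad T_2=\Big\lceil\frac{\log(4/\delta^2)}{\log(1+\theta)}\Big\rceil .$$
Split $Y$ into $Y_0$, with $\lambda_0=(1-\theta)\lambda$, and $T_2+3$ further copies of equal strength. One of these is $Y_1$, and the others serve for selection. Let $S=\mathbb E\,xx^\top$, and form $B$ by lowering every eigenvalue of $S$ above $\kappa=K/\lambda^2$ to $\kappa$.

Perform $\lceil\log\lambda\rceil$ runs of the following steps. All runs use the same copies, and each starts with an empty list $(u_j)$.

1. Set $v=\mathrm{unit}(B\gamma)$ for a fresh $\gamma\sim\mathcal N(0,I)$.
2. Repeat $v\leftarrow\mathrm{unit}(B\mathcal M(v))$ for $T_1$ steps. Select $v$ from the $T_1+1$ iterates.
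3. Repeat $T_2$ times: compute $z=\mathcal M(v)$, and select the new $v$ from the old one and the vectors $\mathrm{unit}(m_{\lambda_0r}(\pm z))$ for $r\in\{\zeta,2\zeta,\dots,1\}$.

Finally, select the output from the results of the runs.

This takes $O(\log^2\lambda)$ matrix–vector products and $O(\log\lambda)$ oracle calls. For priors that are not diffuse, Section 3.5 adds an outer loop of polynomial length.

### 1.3 Characterization of the optimal overlap

For $g\sim\mathcal N(0,I)$, define the *denoising curve* and its rescaling by
$$Q(s)=\mathbb E\big\|\mathbb E[x\mid\sqrt s\,x+g]\big\|^2,\qquad F(t)=Q(\lambda^2t).$$

**Prior work: product priors.** When $x$ has i.i.d. coordinates, the optimal overlap is a fixed point of $F$ that maximizes a potential function [BDM+16, LM19]. Approximate message passing (AMP) reaches the first stable fixed point [MV21]. Whether the two agree is checked one prior at a time. For sparse priors, the corresponding thresholds differ by an unbounded factor.

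**Our contribution: log-concave priors.** Call $\pi$ *$c$-strongly log-concave* if $e^{c\|x\|^2/2}\pi(dx)$ is log-concave.

**Theorem 1.5.** *For every $\epsilon>0$ there is a polynomial-time algorithm with the following property. In every model of Log-Concave PCA and for all large $n$, its overlap $\mathrm{Alg}(\lambda)$ satisfies:*

1. *$\mathrm{Alg}(\lambda)\ge\mathrm{Opt}(\lambda/\sqrt2)-\epsilon$.*
2. *If $\pi$ is diffuse and $\mathrm{Opt}(\lambda)\ge\frac23+\epsilon$, then $\mathrm{Alg}(\lambda)\ge\mathrm{Opt}(\lambda)-\epsilon$.*
3. *If $\pi$ is $(1-o(1))n$-strongly log-concave, then $\mathrm{Alg}(\lambda)\ge\mathrm{Opt}(\lambda)-\epsilon$.*

The constants $\sqrt2$ and $2/3$ come from the following non-asymptotic inequality. Write $h(a,b)=ab/(a+b)$, with $h(0,0)=0$.

**Theorem 1.6.** *For every log-concave $\pi$ with $\mathbb E\|x\|^2=1$ and all $s,u\ge0$,*
$$Q(s+u)-Q(s)\le h\big(1-Q(s),\,2uQ'(s)\big)\le 2uQ'(s).$$

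### 1.4 Example: cones, side information and convex bodies

**Theorem 1.7 (Cones).** *For any cone prior, let $q_*$ be the largest solution of $F(q)=q$. Then $\mathrm{Opt}(\lambda)=q_*+o(1)$. For every $\epsilon>0$ and all large $n$, the output $\hat v$ of the basic algorithm with suitable constants satisfies*
$$\mathbb E\langle\hat v,x\rangle^2\ge\mathrm{Opt}(\lambda)-\epsilon,\qquad \mathbb E\big\|\mathbb E[xx^\top\mid Y]-q_*\hat v\hat v^\top\big\|_F^2\le\epsilon .$$

This covers the positive semidefinite cone, order constraints, and every full-dimensional polyhedral cone. The prior information may also be noisy.

**Corollary 1.8 (Side information).** *Let $x\sim\mathcal N(0,I/n)$. Suppose we also observe $D$, where $(x,D)$ is independent of $W$ and the likelihood of $D$ is log-concave in $x$. For every $\epsilon>0$ and all large $n$, the algorithm run with the prior $\mathrm{Law}(x\mid D)$ has overlap within $\epsilon$ of the best estimator based on $(Y,D)$.*

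Examples are linear, logistic and one-bit measurements of $x$ with an arbitrary design matrix.

We can also bound how far any method can improve on the direct spectral algorithm. At $\lambda=\beta\sqrt n$ that algorithm has limiting overlap $(1-\beta^{-2})_+$ (see [MK25, Section 1.3]).

**Corollary 1.9 (Isotropic priors).** *If $\pi$ is log-concave with mean $0$ and covariance $I/n$, then for fixed $\beta>0$,*
$$\mathrm{Opt}(\beta\sqrt n)\le\Big(1-\frac1{2\beta^2}\Big)_++o(1).$$

### 1.5 Proof techniques

We place both overlaps near fixed points of $F$. The first lemma limits all estimators.

**Lemma 1.10.** *Let $\pi$ be diffuse, fix $\eta\in(0,1)$, and set $p=\max\{t\in[0,1]:F(t)\ge t-\eta\}$. Then*
$$\mathrm{Opt}(\lambda)^2\le\mathbb E\|\mathbb E[xx^\top\mid Y]\|_F^2\le p^2+o(1).$$

The algorithm stalls only where $F$ crosses the diagonal with slope at most about $1$. Theorem 1.6 then controls $F$ at all later points.

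**Lemma 1.11.** *Let $\pi$ be diffuse and fix $\eta\in(0,1)$. Take $\theta$ small and $K$ large, depending only on $\eta$. There are deterministic $q=q_n\in[0,1)$ such that the basic algorithm has overlap at least $q-o(1)$ and, for all large $n$:*

*(a) $F(q)\ge q$ and $q\ge1-n/\lambda^2-\eta$;*

*(b) $F(t)\le q+h(1-q,\,2(t-q))+\eta$ for all $t\in[q,1]$.*

Theorem 1.5 follows by comparing $p$ with $q$.

### 1.6 Related work

**Cone-constrained PCA.** The guarantees of [DMR14, YN20] for general cones require a starting vector correlated with $x$, and they hold up to constant factors. Montanari and Richard [MR16] give exact asymptotics for maximum likelihood over the orthant. These works do not address Bayes optimality.

**Fundamental limits.** Beyond product priors, the closest results we know concern priors generated by random neural networks [ALM+19, CHV20]. Our proof of Lemma 1.10 adapts the interpolations of [KXZ16] and [EK18], with a Poincaré inequality in place of independence. For product priors, [MW25, FJSW26] give evidence that AMP is optimal among efficient algorithms.

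**Message passing.** The iteration in Step 3 is a variant of Bayes AMP with a non-separable denoiser [BMN20]. Orthogonalized queries appear in [MW24, LW22]. Reeves [Ree25] uses an independent GOE matrix to replace already exposed entries in a coupling argument. Our memoryless product performs such a replacement inside the algorithm, with a copy that also carries the signal.

**Convex geometry.** For isotropic priors, Guan [Gua24] proved $Q'(s)\le CQ'(0)$, the key step in the solution of the slicing problem [KL25]. Lemma 3.1 below and its proof are not ours. They combine Fathi's Stein kernel [Fat19] with the moment map argument of Chen and Klartag [CK26], in the anisotropic form of Letwin [Let26]. We reproduce the argument so that our proofs depend only on published results. Stein kernels were used to study the Gaussian channel in [LNP15].

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. We set $\mathrm{unit}(z)=z/\|z\|$, with an arbitrary unit value at $0$. The notations $o_P$ and $O_P$ refer to convergence and boundedness in probability. Implied constants may depend on $\theta$ and $K$. Our asymptotic statements hold along every admissible sequence of models, and hence uniformly over models that satisfy the hypotheses at given rates.

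Since $h(a,b)=\min_{c\in[0,1]}\{c^2a+(1-c)^2b\}$, the function $h$ is concave. It is also non-decreasing and $1$-Lipschitz in each variable.

### 2.2 Probability tools

Log-concavity is preserved by affine maps, convolutions, Gaussian tilts and conditioning on convex sets. By Borell's lemma, each fixed moment of $\|x\|$ is $O(1)$.

**Proposition 2.1 (Brascamp–Lieb [BL76]).** *Let $\nu=e^{-\varphi}dy$ be a probability measure with $\varphi$ smooth and $\nabla^2\varphi\succ0$. For smooth $f\in L^2(\nu)$,*
$$\mathrm{Var}_\nu f\le\int\langle\nabla f,(\nabla^2\varphi)^{-1}\nabla f\rangle\,d\nu.$$
*Also, a $c$-strongly log-concave measure has covariance at most $I/c$.*

**Proposition 2.2 (Lee–Vempala [LV24]).** *Every log-concave $\pi$ satisfies $\mathrm{Var}_\pi f\le C\|\mathrm{Cov}(\pi)\|_F\,\mathbb E_\pi\|\nabla f\|^2$, with $C$ universal.*

In our normalization $\|\mathrm{Cov}(\pi)\|_F^2\le\|\mathrm{Cov}(\pi)\|$. Under a diffuse prior, $O(1)$-Lipschitz functions therefore have variance $o(1)$. In particular $\|x\|=1+o_P(1)$.

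**Proposition 2.3 (Schechtman [Sch89]).** *If $f:\mathbb R^n\to\mathbb R$ is $L$-Lipschitz and $G$ is a standard Gaussian $n\times t$ matrix, then*
$$\mathbb E\sup_{\|a\|=1}|f(Ga)-\mathbb Ef(g)|\le CL\sqrt t .$$

*Proof.* For unit $a,a'$, the vectors $G(a+a')$ and $G(a-a')$ are independent. Given the first, $f(Ga)-f(Ga')$ is an odd, $L\|a-a'\|$-Lipschitz function of a standard Gaussian vector. So the process has subgaussian increments, and Dudley's bound applies. ∎

**Proposition 2.4 (Moment maps [BB13, Kla14]).** *Let $e^{-V}dx$ be a centered probability measure on an open ball, with $V$ convex and smooth on a neighborhood of its closure. There is a smooth $\varphi:\mathbb R^n\to\mathbb R$ with bounded, positive definite Hessian such that $\nabla\varphi$ pushes $e^{-\varphi}dy$ forward to this measure, and*
$$\log\det\nabla^2\varphi=V(\nabla\varphi)-\varphi. \tag{1}$$

The boundedness of the Hessian is Theorem 1 of [Kla14].

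### 2.3 The Gaussian channel

Let $A_s=\mathrm{Cov}(x\mid\sqrt s\,x+g)$, so that $1-Q(s)=\mathbb E\,\mathrm{tr}A_s$. We use two standard identities [GSV05, PP09]. The function $Q$ is continuously differentiable on $[0,\infty)$, and
$$Q'(s)=\mathbb E\|A_s\|_F^2,\qquad \psi(s):=\mathrm{KL}\big(\mathrm{Law}(\sqrt s\,x+g)\,\|\,\mathrm{Law}(g)\big)=\frac12\int_0^sQ. \tag{2}$$

**Lemma 2.5.** *The following hold for log-concave $\pi$.*

1. *For $\mu>0$, the map $m_\mu$ is $1/\mu$-Lipschitz.*
2. *If $\pi$ is $c$-strongly log-concave with $c\ge0$, then $(c+s)(1-Q(s))$ is non-decreasing.*
3. *$Q(s)\ge s/(n+s)$.*

*Proof.* The Jacobian of $m_\mu$ is $\mu\,\mathrm{Cov}(\pi_{\mu,z})\preceq I/\mu$. Similarly $A_s\preceq I/(c+s)$, so (2) gives $Q'(s)\le(1-Q(s))/(c+s)$. Finally, the linear estimator $z\mapsto\sqrt s\,z/(n+s)$ has mean squared error $n/(n+s)$. ∎

## 3 General analysis

### 3.1 Concavity up to a factor of two: Proof of Theorem 1.6

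**Lemma 3.1.** *Let $X$ be centered and log-concave with covariance $\Sigma$. Every smooth $f:\mathbb R^n\to\mathbb R^n$ with bounded Jacobian $Df$ satisfies*
$$\big(\mathbb E\langle X,f(X)\rangle\big)^2\le2\|\Sigma\|_F^2\;\mathbb E\|Df(X)\|_F^2 .$$

*Proof.* Add a small Gaussian to $X$, condition on a large ball, and recenter. This approximates $X$ weakly and in all moments, so we may assume Proposition 2.4 applies. Put $\nu=e^{-\varphi}dy$ and $H=\nabla^2\varphi$. Integration by parts gives
$$\mathbb E\langle X,f(X)\rangle=\int\mathrm{tr}\big(Df(\nabla\varphi)H\big)\,d\nu,\qquad\int H\,d\nu=\Sigma .$$
By Cauchy–Schwarz, it suffices to prove $\int\|H\|_F^2\,d\nu\le2\|\Sigma\|_F^2$.

Write $|\nabla u|_H^2=\langle\nabla u,H^{-1}\nabla u\rangle$, and define
$$\mathcal Lu=\mathrm{tr}(H^{-1}\nabla^2u)-\langle(\nabla V)(\nabla\varphi),\nabla u\rangle .$$
Differentiating (1) once shows that $\mathcal Lu=e^{\varphi}\,\mathrm{div}(e^{-\varphi}H^{-1}\nabla u)$. Differentiating it twice gives
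$$\mathcal LH=-H+H\,(\nabla^2V)(\nabla\varphi)\,H+\mathcal R,\qquad\mathcal R_{kl}=\mathrm{tr}(H^{-1}\partial_kH\,H^{-1}\partial_lH).$$

Let $\mathcal D=\sum_{k,l}|\nabla H_{kl}|_H^2$. At a given point, choose orthonormal coordinates in which $H=\mathrm{diag}(a_i)$. The third derivatives $\varphi_{ijk}$ are symmetric in their indices, so
$$\mathrm{tr}(H\mathcal R)=\sum_{i,j,k}\varphi_{ijk}^2\frac{a_i^2+a_j^2+a_k^2}{3a_ia_ja_k}\ge\sum_{i,j,k}\varphi_{ijk}^2\frac{a_ia_j+a_ja_k+a_ka_i}{3a_ia_ja_k}=\mathcal D .$$
Together with $\nabla^2V\succeq0$, this yields
$$\tfrac12\mathcal L\|H\|_F^2=\mathrm{tr}(H\,\mathcal LH)+\mathcal D\ge2\mathcal D-\|H\|_F^2. \tag{3}$$

To integrate (3), take a smooth non-increasing $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. The cutoff $\chi_k=\chi(\varphi/k)$ has compact support. The function $\mathcal L\varphi=n-\langle(\nabla V)(\nabla\varphi),\nabla\varphi\rangle$ is bounded, so
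$$\int|\nabla\chi_k|_H^2\,d\nu\le\frac{\|\chi'\|_\infty}{k^2}\int|\chi'(\varphi/k)|\,|\nabla\varphi|_H^2\,d\nu=\frac{\|\chi'\|_\infty}{k}\int\chi_k\,\mathcal L\varphi\,d\nu\to0 .$$
Multiply (3) by $\chi_k^2$ and integrate by parts to get
$$2\int\chi_k^2\mathcal D\,d\nu\le\int\|H\|_F^2\,d\nu+2\sup\|H\|_F\Big(\int\chi_k^2\mathcal D\,d\nu\Big)^{1/2}\Big(\int|\nabla\chi_k|_H^2\,d\nu\Big)^{1/2}.$$
Letting $k\to\infty$ gives $\int\mathcal D\,d\nu\le\frac12\int\|H\|_F^2\,d\nu$. Proposition 2.1, applied to each entry of $H$, gives $\int\|H\|_F^2\,d\nu-\|\Sigma\|_F^2\le\int\mathcal D\,d\nu$. These two bounds prove the claim. ∎

**Lemma 3.2.** *For $X$ as in Lemma 3.1 and $u\ge0$,*
$$\Delta:=\mathbb E\big\|\mathbb E[X\mid\sqrt u\,X+g]\big\|^2\le h\big(\mathrm{tr}\,\Sigma,\;2u\|\Sigma\|_F^2\big).$$

*Proof.* We may assume $u>0$ and $\Sigma\ne0$. Let $m$ be the posterior mean function, and set $f(x)=\mathbb E_g\,m(\sqrt u\,x+g)$. This function is smooth and Lipschitz, with $Df(x)=\sqrt u\,\mathbb E_g[m(\sqrt u\,x+g)g^\top]$. Bessel's inequality for the orthonormal functions $1,g_1,\dots,g_n$ gives
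$$\Delta\ge\mathbb E\|f(X)\|^2+u^{-1}\,\mathbb E\|Df(X)\|_F^2 .$$
Also $\Delta=\mathbb E\langle X,f(X)\rangle$. Bound the first term below by Cauchy–Schwarz and the second by Lemma 3.1. This gives
$$\Delta\ge\frac{\Delta^2}{\mathrm{tr}\,\Sigma}+\frac{\Delta^2}{2u\|\Sigma\|_F^2},$$
which rearranges to the claim. ∎

*Proof of Theorem 1.6.* An observation at level $s+u$ is equivalent to two observations with independent noise at levels $s$ and $u$. Given the first, $x$ is log-concave with covariance $A_s$. Apply Lemma 3.2 to the centered conditional law and use the concavity of $h$:
$$Q(s+u)-Q(s)\le\mathbb E\,h\big(\mathrm{tr}A_s,\,2u\|A_s\|_F^2\big)\le h\big(1-Q(s),\,2uQ'(s)\big).\qquad∎$$

### 3.2 Limitation of all estimators: Proof of Lemma 1.10

The posterior of $x$ given $Y$ is $Z^{-1}e^{\mathcal H(x')}\pi(dx')$, where $Z$ is the normalizing constant and
$$\mathcal H(x')=\frac\lambda2x'^\top Wx'+\frac{\lambda^2}2R^2-\frac{\lambda^2}4\|x'\|^4,\qquad R=\langle x,x'\rangle .$$
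A posterior sample $x'$ has marginal law $\pi$, and $\mathbb ER^2=\mathbb E\|\mathbb E[xx^\top\mid Y]\|_F^2$. Every unit estimator satisfies
$$\mathbb E\langle\hat v,x\rangle^2=\mathbb E\,\hat v^\top\mathbb E[xx^\top\mid Y]\hat v\le(\mathbb ER^2)^{1/2}.$$
It remains to bound $\mathbb ER^2$. Define
$$\Phi(t)=\psi(\lambda^2t)-\frac{\lambda^2t^2}4=\frac{\lambda^2}2\int_0^t(F(t')-t')\,dt' .$$

**Claim 1: Lower bound on $Z$.** *We have $\log Z\ge\sup_{t\ge0}\Phi(t)-o_P(\lambda^2)$.*

For $b\in[0,1]$, consider the pair of observations $\sqrt b\,\lambda xx^\top+W$ and $\lambda\sqrt{(1-b)t}\,x+g$. By the second identity in (2), applied to each channel, their relative entropy with respect to pure noise has $b$-derivative
$$\frac{\lambda^2}4\,\mathbb E[R^2-2tR]\ge-\frac{\lambda^2t^2}4 .$$
Here $R$ refers to a posterior sample given the pair. Integrating over $b$ gives $\mathbb E\log Z\ge\Phi(t)$.

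The expected squared gradient of $\log Z$ is $O(\lambda^2)$ with respect to $W$. With respect to $x$, it is at most $\lambda^4\,\mathbb E\|x\|^2\|x'\|^4=O(\lambda^4)$. The Gaussian Poincaré inequality and Proposition 2.2 give $\mathrm{Var}(\log Z)=o(\lambda^4)$, which proves the claim.

**Claim 2: Upper bound at a given overlap.** Fix $\tau\le\eta/2$ with $1/\tau$ an integer. For $r\in\tau\mathbb Z\cap[-1,1]$, let $Z_r$ be the integral of $e^{\mathcal H}d\pi$ over $\{\|x'\|\le2,\ |R-r|\le\tau\}$. *Then*
$$\log Z_r\le\Phi(|r|)+\lambda^2\tau^2/2+o_P(\lambda^2).$$

Condition on $x$. We may assume that the set has positive measure. Put $s=\lambda^2|r|$, and on this set consider
$$\mathcal H_b=\frac{\sqrt b\,\lambda}2x'^\top Wx'+b\Big(\frac{\lambda^2R^2}2-\frac{\lambda^2\|x'\|^4}4\Big)+\sqrt{(1-b)s}\,\langle g,x'\rangle+(1-b)\Big(\lambda^2rR-\frac s2\|x'\|^2\Big).$$
Let $x',x''$ be independent samples from the corresponding Gibbs measure. By Gaussian integration by parts, the expected log-partition function has $b$-derivative
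$$\frac{\lambda^2}2\mathbb E(R-r)^2-\frac{\lambda^2}4\mathbb E(\langle x',x''\rangle-|r|)^2-\frac{\lambda^2r^2}4\le\frac{\lambda^2\tau^2}2-\frac{\lambda^2r^2}4 .$$
Hence $\mathbb E_W\log Z_r\le\phi_r(x)+\lambda^2\tau^2/2-\lambda^2r^2/4$, where
$$\phi_r(x)=\mathbb E_g\log\int_{\|x'\|\le2}\exp\Big(\langle\lambda^2rx+\sqrt s\,g,\,x'\rangle-\frac s2\|x'\|^2\Big)\pi(dx').$$
The function $\log Z_r$ is $O(\lambda)$-Lipschitz in $W$, and $\phi_r$ is $2\lambda^2$-Lipschitz in $x$. So both fluctuate by $o_P(\lambda^2)$.

Let $\ell$ be the density of $\sqrt s\,x+g$ relative to $g$. Dropping the restriction $\|x'\|\le2$ gives $\mathbb E\phi_r\le\mathbb E\log\ell(\pm\sqrt s\,x+g)$, with the sign of $r$. By Gibbs' inequality, this is at most the relative entropy of $\pm\sqrt s\,x+g$ with respect to $g$. That equals $\psi(s)$ for either sign, which proves the claim.

**Conclusion.** Suppose $|r|>p$. Then $F(|r|)<|r|-\eta$. Since $F$ is non-negative and non-decreasing, we have $|r|>\eta$ and
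$$\Phi(|r|)\le\Phi(|r|-\eta)-\lambda^2\eta^2/4 .$$
The two claims show that $Z_r/Z\to0$ in probability for each of these finitely many $r$. Both $\|x\|$ and $\|x'\|$ are $1+o_P(1)$, so $|R|\le p+\tau$ with high probability. Since $\mathbb ER^4=O(1)$ and $\tau$ can be arbitrarily small, $\mathbb ER^2\le p^2+o(1)$. ∎

### 3.3 Analysis of the algorithm: Proof of Lemma 1.11

In a selection step, $v^\top Y_jv=\lambda_j\langle x,v\rangle^2+\mathcal N(0,2)$ with $\lambda_j=\Theta(\lambda)$. Selection from $\lambda^{O(1)}$ candidates therefore loses $O(\sqrt{\log\lambda}/\lambda)=o(1)$ in expectation, compared with the best value of $\langle x,v\rangle^2$.

**Lemma 3.3.** *Suppose each input to $\mathcal M$ is determined by the earlier outputs and by a random element $\omega$ that includes $x$ and is independent of $(W_0,W_1)$. There are i.i.d. standard Gaussian vectors $g_1,g_2,\dots$, independent of $\omega$, such that the $t$-th call satisfies*
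$$\mathcal M(v)=\lambda_0\langle x,v\rangle x+G_ta+e,\qquad G_t=[g_1,\dots,g_t].$$
*Here $\|a\|=1$ and $\|e\|\le E_t$, where $\mathbb EE_t^2=O(t^2)$.*

*Proof.* The $t$-th call measures $W_0$ along the matrices $wu_t^\top+u_tw^\top$ with $w\perp u_1,\dots,u_t$. It measures $W_1$ along $u_ju_t^\top+u_tu_j^\top$ for $j\le t$. These directions are determined by the past, and are Frobenius-orthogonal to all earlier measured directions. So, given $\omega$ and the earlier measurements,
$$(I-P_t)W_0u_t\sim\mathcal N(0,I-P_t),\qquad P_tW_1u_t\sim\mathcal N(0,P_t+u_tu_t^\top).$$
Take auxiliary independent $\gamma_t\sim\mathcal N(0,I)$, and set
$$g_t=(I-P_t)W_0u_t+P_t\gamma_t,\qquad e_t=\frac{\lambda_0}{\lambda_1}P_tW_1u_t-P_t\gamma_t .$$
Then $g_t$ is standard Gaussian given the past, $\mathbb E\|e_t\|^2=O(t)$, and $y_t=\lambda_0\langle x,u_t\rangle x+g_t+e_t$. Take $a_j=\langle u_j,v\rangle$ and $E_t^2=\sum_{j\le t}\|e_j\|^2$. ∎

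The vector $a$ may depend on $G_t$. Proposition 2.3 handles this dependence.

Set $\alpha=(1+\theta)^2/(1-\theta)^2<2$ and $\Gamma=\mathrm{tr}(BS)$. Note that $\|B\|_F^2\le\Gamma\le\kappa$. We distinguish two cases.

**Case 1: $\lambda^2\Gamma\ge\alpha$.** Define
$$q=\inf\{t>0:F(t)<\alpha t\}\le1/\alpha .$$
Then $F(q)=\alpha q$ and $F'(q)\le\alpha$. Theorem 1.6 gives, for $t\in[q,1]$,
$$F(t)\le\alpha q+h\big(1-q,\,2\alpha(t-q)\big)\le q+h\big(1-q,\,2(t-q)\big)+2(\alpha-1).$$
Lemma 2.5(3) gives $q\ge1/\alpha-n/\lambda^2$. So (a) and (b) hold for small $\theta$.

It remains to show that some run reaches $q$. We follow the run whose starting vector has the largest $|\langle x,v\rangle|$. This choice is independent of all the noise matrices.

*Step 1.* Let $\mu_t=\lambda_0|\langle x,v_t\rangle|$, where $v_1$ is the starting vector and $v_2,v_3,\dots$ are the iterates of Step 2. The function $\|B^{1/2}x\|$ is $\sqrt\kappa$-Lipschitz and $\Gamma\ge\kappa/K$. Proposition 2.2 therefore gives
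$$x^\top Bx=(1+o_P(1))\Gamma .$$
In particular, $\|Bx\|\ge\Gamma/2$ with high probability. Since $\mathrm{Var}\|B\gamma\|\le\kappa^2=O(\Gamma/\lambda^2)$, with high probability $\|B\gamma\|\le2\sqrt\Gamma$ in every run.

Given $x$, the values $\langle x,B\gamma\rangle$ in the different runs are independent with law $\mathcal N(0,\|Bx\|^2)$. The number of runs diverges and $\lambda_0\sqrt\Gamma\ge1+\theta$. Hence $\mu_1\to\infty$ in probability.

*Step 2.* Let
$$N_t=\kappa^{-1}\|G_t^\top Bx\|+\kappa^{-1}\big(\|BG_t\|-\sqrt\Gamma\big)_++2E_t .$$
Proposition 2.3 and Lemma 3.3 give $\mathbb EN_t=O(t)$. When $\|x\|\le2$, Lemma 3.3 also gives
$$\mu_{t+1}\ge\lambda_0\frac{(\mu_t\,x^\top Bx-\kappa N_t)_+}{\sqrt\Gamma+\kappa(2\mu_t+N_t)}\ge(1+\theta)\frac{\big((1-o_P(1))\mu_t-KN_t\big)_+}{1+K(2\mu_t+N_t)/\lambda}.$$
With high probability, $N_t\le\delta\lambda$ for all $t\le T_1$. While $\mu_t\le\delta\lambda$, the last denominator is at most $1+\theta/4$, and so
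$$\mu_{t+1}\ge(1+\theta/2)\mu_t-2KN_t .$$
Until $\mu_t$ first exceeds $\delta\lambda$, it follows that
$$\mu_{t+1}\ge(1+\theta/2)^t\Big(\mu_1-2K\sum_{j\le T_1}(1+\theta/2)^{-j}N_j\Big).$$
The sum has bounded expectation, so the last factor is at least $1$ with high probability. By the choice of $T_1$, some iterate then has $|\langle x,v\rangle|\ge\delta$. The selected vector has $|\langle x,v\rangle|\ge\delta-o_P(1)$.

*Step 3.* Fix a grid point $r$ and put $\mu=\lambda_0r$. By Lemma 2.5(1), the functions
$$\|m_\mu(\mu x+g)\|\qquad\text{and}\qquad\|x-m_\mu(\mu x+g)\|$$
are $2$-Lipschitz in $x$ and $O(1/\lambda)$-Lipschitz in $g$. Their second moments are $Q(\mu^2)$ and $1-Q(\mu^2)$.

Apply Proposition 2.3 conditionally on $x$, with $t=T_1+T_2$, and then Proposition 2.2. Uniformly over unit vectors $a$ and grid points $r$, the vector $m=m_\mu(\mu x+G_ta)$ satisfies
$$\|m\|^2=Q(\mu^2)+o_P(1),\qquad\langle x,m\rangle=Q(\mu^2)+o_P(1). \tag{4}$$

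Now suppose the current value $\rho=|\langle x,v\rangle|$ lies in $[\delta/2,\sqrt q]$. Let $r$ be the smallest grid point with $r\ge\rho$. By the definition of $q$,
$$Q(\mu^2)\ge F\big((1-\theta)^2\rho^2\big)\ge(1+\theta)^2\rho^2 .$$
For the correct sign, Lemmas 3.3 and 2.5(1) place $m_\mu(\pm z)$ within $2\zeta/\delta+o_P(1)$ of a vector $m$ satisfying (4). With high probability $\|m\|\ge\delta/2$, so the normalized vectors differ by at most $8\zeta/\delta^2+o_P(1)$. After selection, with high probability,
$$\rho_{\mathrm{new}}^2\ge(1+\theta)^2\rho^2-\frac{16\zeta}{\delta^2}-o_P(1)\ge(1+\theta)\rho^2 .$$
The old vector is always a candidate, so no step lowers $\rho^2$ by more than $o_P(1)$. By the choice of $T_2$, the run ends with $\rho^2\ge q-o_P(1)$. The final selection preserves this bound.

**Case 2: $\lambda^2\Gamma<\alpha$.** Take $q=0$, so that only (a) and (b) need proof. Let $P$ project onto the eigenspaces of $S$ with eigenvalue at most $\kappa$. Then $\Gamma=\|PSP\|_F^2+\kappa\,\mathbb E\|x-Px\|^2$, which gives
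$$\|PSP\|_F^2\le\alpha/\lambda^2,\qquad\mathbb E\|x-Px\|^2\le2/K .$$
By Cauchy–Schwarz, $n\alpha/\lambda^2\ge(\mathrm{tr}\,PSP)^2\ge(1-2/K)^2$. This proves (a).

The vector $\tilde x=Px-\mathbb EPx$ is centered and log-concave, with covariance at most $PSP$. Since $\|\mathbb EPx\|^2\le\kappa$, we have $d^2:=\mathbb E\|x-\tilde x\|^2\le3/K$ for large $n$.

For $s>0$, use $m_{\sqrt s}$ to estimate $\tilde x$ from $\sqrt s\,\tilde x+g$. By Lemma 2.5(1), its root mean squared error is at most $\sqrt{1-Q(s)}+2d$. The denoising curve $\tilde Q$ of $\tilde x$ therefore satisfies
$$\tilde Q(s)\ge(1-d)^2-\big(\sqrt{1-Q(s)}+2d\big)^2\ge Q(s)-9d .$$
Lemma 3.2, applied to $\tilde x$, now gives for $t\in[0,1]$
$$F(t)\le h(1,2\alpha t)+9d\le h(1,2t)+2(\alpha-1)+9\sqrt{3/K}.$$
This proves (b) for small $\theta$ and large $K$. ∎

**Remark 3.4.** The proof absorbs an error of $o(1)$ in each computed mean $m_\mu(z)$. It also absorbs a Frobenius error of $o(\lambda^{-2})$ in $S$, because $S\mapsto B$ is $1$-Lipschitz in that norm. Empirical moments of polynomially many samples achieve these accuracies.

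### 3.4 Comparing fixed points: Proof of Theorem 1.5 for diffuse priors

Take $\eta$ small in terms of $\epsilon$, and take $q$ from Lemma 1.11. Part (b) at $t=q$ gives $F(q)\le q+\eta$. In each part it suffices to show that $p-q$ is small, where $p$ comes from Lemma 1.10.

**Part 1.** Apply Lemma 1.10 at strength $\lambda/\sqrt2$, so that $F(p/2)\ge p-\eta$. If $p\le2q$, then $p\le F(q)+\eta\le q+2\eta$.

Otherwise put $w=p-2q\in(0,1]$. Part (b) at $t=p/2$ gives
$$2q+w-\eta\le q+\frac w{1+w}+\eta .$$
Thus $q+w^2/2\le2\eta$, and $p-q=q+w\le4\sqrt\eta$.

For the other two parts, apply Lemma 1.10 at strength $\lambda$, and suppose $w:=p-q>0$. If $\pi$ is $b\lambda^2$-strongly log-concave with $b\in[0,1]$, Lemma 2.5(2) gives
$$(b+q)(1-q-\eta)\le(b+p)(1-p+\eta).$$
Rearranging,
$$w\,(p+q+b-1)\le4\eta. \tag{5}$$

**Part 2.** Part (b) at $t=p$ gives
$$\frac{w(2p-q-1)}{1-q+2w}=w-h(1-q,2w)\le2\eta,$$
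so $w(2p-q-1)\le6\eta$. Adding (5) with $b=0$ gives $w(3p-2)\le10\eta$. For large $n$ we have $p\ge\frac23+\frac\epsilon2$, and hence $w\le7\eta/\epsilon$.

**Part 3.** The prior is diffuse by Proposition 2.1. We may take $b=\min(1,n/\lambda^2)-o(1)$. Part (a) gives $q+b-1\ge-2\eta$ for large $n$. Then (5) gives $w^2\le wp\le6\eta$. ∎

### 3.5 Arbitrary priors: Proof of Theorem 1.5(1) in general

A very weak extra observation makes any log-concave prior diffuse, and the algorithm can guess that observation.

Put $s_0=\sqrt{\log\lambda}$, and first suppose we are given $z=\sqrt{s_0}\,x+g$. The conditional law $\pi_{\sqrt{s_0},z}$ is log-concave with covariance at most $I/s_0$. Its tilts are tilts of $\pi$, so the oracle still applies.

Let $\sigma^2=\mathbb E[\|x\|^2\mid z]$, and fix a large constant $L$. Since $\mathbb E\sigma^4=O(1)$, the event $\sigma^2\notin[1/L,L]$ contributes $O(1/L)$ to the overlap of any estimator. Off this event, $x/\sigma$ follows a diffuse model of strength $\lambda\sigma^2$, conditionally on $z$. Apply Section 3.4 to these models with accuracy $\epsilon/2$, and average over $z$. Extra information cannot lower the optimal overlap, so the basic algorithm supplied with $z$ has overlap at least
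$$\mathrm{Opt}(\lambda/\sqrt2)-\epsilon/2-O(1/L).$$
Knowing $\sigma$ up to a factor $1+o(1)$ suffices, since it only sets the truncation level and the grid.

To remove $z$, draw $k=\lceil\lambda\rceil$ independent standard Gaussian vectors $z_i$. Run the basic algorithm for $\pi$ and for every $\pi_{\sqrt{s_0},z_i}$ whose second moment lies in $[1/L,L]$. Pool all the results in the final selection.

For the analysis only, accept each $z_i$ with probability $\min(1,\ell(z_i)/\sqrt k)$, where
$$\ell(z)=\exp\big(\sqrt{s_0}\langle x,z\rangle-s_0\|x\|^2/2\big).$$
Given $x$, we have $\mathbb E\ell=1$ and
$$\mathbb E(\ell-\sqrt k)_+\le\frac{\mathbb E\ell^2}{\sqrt k}=\frac{e^{s_0\|x\|^2}}{\sqrt k}=o_P(1).$$
So with high probability some $z_i$ is accepted. The joint law of $x$ and the first accepted vector is within $o(1)$ in total variation of the law of $(x,z)$, and this pair is independent of the noise matrices. Since $\mathbb E\|x\|^4=O(1)$, the corresponding overlaps differ by $o(1)$. The final selection loses a further $o(1)$. Taking $L$ large completes the proof. ∎

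## 4 Specific models

### 4.1 Cones and side information

*Proof of Theorem 1.7.* A cone prior is $n$-strongly log-concave. It has $\mathbb E\|x\|^2=1$, because conditioning on a cone does not change the law of the length. So Part 3 of Section 3.4 applies.

Since $F(q)\ge q$ and $F(1)\le1$, we have
$$q\le q_*\le p\le q+\sqrt{6\eta}.$$
Also $q-o(1)\le\mathrm{Alg}(\lambda)\le\mathrm{Opt}(\lambda)\le p+o(1)$. As $\eta$ is arbitrary, the statements about overlaps follow. Finally, Lemma 1.10 gives
$$\mathbb E\big\|\mathbb E[xx^\top\mid Y]-q_*\hat v\hat v^\top\big\|_F^2\le p^2-2q_*q+q_*^2+o(1)\le4\sqrt{6\eta}+o(1).\qquad∎$$

*Proof of Corollary 1.8.* The law of $x$ given $D$ is $n$-strongly log-concave, and $\sigma^2=\mathbb E[\|x\|^2\mid D]$ tends to $1$ in $L^2$. Apply Theorem 1.5(3) to $x/\sigma$ conditionally on $D$, and average. ∎

### 4.2 Isotropic priors

*Proof of Corollary 1.9.* Lemma 3.2 gives $F(t)\le2\beta^2t/(1+2\beta^2t)$. The number $p$ of Lemma 1.10 therefore satisfies
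$$p\Big(p-1+\frac1{2\beta^2}\Big)\le\eta\Big(1+\frac1{2\beta^2}\Big).$$
Let $\eta\to0$. ∎

### 4.3 A log-concave prior with a hard phase

Some loss in Theorem 1.5(1) appears unavoidable. The following example uses the skewness criterion of [LKZ17].

Condition an exponential variable on a long interval $[0,L]$ and standardize it. Its third moment $m_3$ is close to $2$. Let the $\sqrt n\,x_i$ be i.i.d. copies of it. This prior is log-concave and isotropic. The function $Q(ns)$ does not depend on $n$, and by [GWSV11],
$$Q(ns)=s+(m_3^2/2-1)s^2+O(s^3).$$
Hence $\sup\Phi\ge cn$ for some $c>0$ at $\lambda=\beta\sqrt n$, first for $\beta=1$ and then, by continuity, for some $\beta<1$.

The derivative of $\mathbb E\log Z$ in $\lambda^2$ is $\mathbb ER^2/4$, which is non-decreasing. The proof of Claim 1 in Section 3.2 then gives $\mathbb ER^2\ge4c$. So a normalized posterior sample has overlap bounded away from zero at some $\beta<1$.

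For such priors, efficient algorithms are conjectured to fail for all $\beta<1$; see [KWB22] for the low-degree lower bound on detection. Conditionally on that conjecture, Theorem 1.5 would be false with $1$ in place of $\sqrt2$, or with $0$ in place of $2/3$.

## 5 Generalizations and future directions

We do not know the best constants in Theorem 1.5. The factor $2$ in the bound on $\int\|H\|_F^2\,d\nu$ is attained by exponential variables, but our use of Bessel's inequality loses more. It is natural to ask whether products of exponentials have the largest gap, and whether centrally symmetric log-concave priors have none.

Our proofs are limited to rank one and to Gaussian noise. Higher rank would include non-negative matrix factorization and mixed-membership models with log-concave Dirichlet priors. There the algorithm would have to escape several saddle points in turn, whereas Step 2 handles only the first. Non-Gaussian noise would require a substitute for splitting.
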